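\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\s}{\mathfrak{S}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spans}{span}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Time}{Time}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{prob}{Problem}[section]

\title{Traversal Words for Invertible Matrices and Universal Schedulers\\ for Non-Erasing Quantum Markov Decision Processes}
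\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all $t$ and $d$ we construct, in space $O(\log td)$, a word of length $(td)^{O(1)}$ with the following property. For any $t$ invertible complex $d\times d$ matrices and any vector, the images of the vector under the prefixes of the word span the smallest invariant subspace containing it. This extends Reingold-type universal traversal sequences from permutations to arbitrary invertible complex matrices.

We apply the word to quantum Markov decision processes (qMDPs) with $t$ commands, dimension at most $d$ and an invariant target. Call such a process non-erasing if no command lowers the rank of a state that it keeps orthogonal to the target. One explicit scheduler of polynomial period reaches the target almost surely from all states in every non-erasing qMDP in which any scheduler does. For subunital qMDPs, which include loops with unitary bodies, it attains the supremum reachability probability from every state. On subunital qMDPs a second scheduler, depending only on $t$, has expected time polynomial in $t$, $d$ and the optimal worst-case expected time. For unrestricted qMDPs an exponential period is necessary.
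\end{abstract}

\section{Introduction}

Quantum Markov decision processes (qMDPs) were introduced by Ying and Ying \cite{YY} to model nondeterministic and concurrent quantum programs. At each step a scheduler chooses a quantum operation or a measurement, and its goal is to drive the system into a target subspace $B$. Most of the reachability problems examined in \cite{YY} are undecidable or intractable. The main exception concerns an invariant target: some scheduler reaches $B$ almost surely from all states exactly when $B^\perp$ contains no non-zero invariant subspace. In that case it is enough to repeat one word of length at most $d^2$, where $d$ is the dimension \cite[Theorems 3.6 and 3.7]{YY}. For concurrent loops with unitary bodies, a repeated word is even optimal for every initial state \cite[Proposition 2.1]{YY}.

These schedulers ignore the initial state and all measurement outcomes. They do, however, depend on the model, since the word is found by exact rank computations on the super-operators. An exact description of a physical device is seldom available, and for $q$ qubits it has size exponential in $q$. This paper asks whether the model can be ignored too. Concatenating all words of length $d^2$ gives a model-independent scheduler, but its period is doubly exponential in $q$. We look for a period polynomial in $d$, generated by a classical controller with $O(q)$ bits of memory for a fixed number of commands.

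If the operations permute a basis, this is the problem of universal traversal sequences \cite{AKLLR} for consistently labelled graphs. Its solution came with Reingold's logarithmic-space algorithm for undirected connectivity \cite{Rei,RTV,RV}. Those proofs begin from the fact that a connected regular graph has an inverse-polynomial spectral gap. Unitary matrices have no such property: their gap can be arbitrarily small in a fixed dimension.

We recover a gap by changing the metric. Invertible matrices act on Hermitian matrices by moving their spectral subspaces. In the natural invariant metric for this action, distinct subspaces are at distance at least $1$, however small the angle between them. The metric is not Euclidean, but expander graphs satisfy a Poincar\'e inequality in it with no loss in the dimension. This suffices to amplify the gap.

\textbf{\textit{Contribution of the paper}}: Our main result is an explicit traversal word of polynomial length for arbitrary invertible complex matrices (Theorem \ref{thm:word}). From it we obtain a periodic scheduler that depends only on the dimension and the number of commands. It reaches an invariant target almost surely from all states in every non-erasing qMDP where this is possible. For subunital qMDPs it is optimal from every initial state (Theorem \ref{thm:sched}). For subunital qMDPs we also show that ignoring the model, the state and the outcomes costs only a polynomial in the worst-case expected time, the dimension and the number of commands (Theorem \ref{thm:time}). Both polynomial bounds fail for unrestricted qMDPs (Theorem \ref{thm:lower}). Our exponents are very large, and we do not try to optimise them.

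\textbf{\textit{Related work}}: Termination analysis and scheduler synthesis for a \emph{given} quantum program are studied in \cite{LYY,YY,Xu}. Short switching sequences for a given linear system with invertible modes are studied in \cite{MG}.

Our word is assembled from classical parts: derandomised squaring, due to Rozenman and Vadhan \cite{RV}, a replacement product as in \cite{Rei,RTV}, and the recursion of Hoory and Wigderson \cite{HW}. What is new is the proof that such a word works for all invertible complex matrices. The idea of carrying out graph-product arguments in a non-Euclidean metric comes from Mendel and Naor \cite{MN}. Poincar\'e inequalities of the kind we need are known for manifolds of non-positive curvature; see \cite{IN}. We derive ours from the duality theory of Kempf--Ness functions \cite{KLM,HS}. Comparing subspaces through their projections goes back at least to the dimension expanders of \cite{LZ}, and the difference between dimension expansion and spectral expansion is studied in \cite{LQWWZ}.

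The closest algebraic results are the recent polynomial-size hitting sets for noncommutative formulas and branching programs in characteristic zero \cite{OAI,BLMSSS,Lu1}, which improve on the quasi-polynomial ones of \cite{FS}. Related probes spanning a cyclic module are given in \cite{Lu2}. These constructions use linear combinations of words, whereas a scheduler can execute only a single word. Theorem \ref{thm:word} implies both the traversal theorem for permutations and a polynomial-size hitting point (Corollary \ref{cor:alg}), although the latter is far larger than the known ones.

\textbf{\textit{Organisation of the paper}}: Section \ref{sec:def} contains definitions and examples, and Section \ref{sec:main} states the results. Section \ref{sec:word} constructs and analyses the traversal word. Section \ref{sec:sched} proves the results on schedulers. Section \ref{sec:concl} lists some open questions.

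\section{Definitions and Examples}\label{sec:def}

\subsection{Notation}

Let $\Sigma=\{1,\dots,t\}$, and let $\epsilon$ be the empty word. For maps $A_1,\dots,A_t$ and a word $w=a_1\cdots a_r$ we write $A_w=A_{a_r}\cdots A_{a_1}$. The prefixes of a word include $\epsilon$ and the word itself. The orthogonal projection onto a subspace $V$ is $P_V$. For a matrix, $\|\cdot\|$ is the Hilbert--Schmidt norm. Uniform averages are written $\avg$.

\subsection{Quantum Markov Decision Processes}

We use the model of \cite{YY}, with every action and measurement available at every step. A qMDP $\M=\langle\hs,Act,\mathbf{M}\rangle$ has a finite-dimensional state space $\hs$, a finite set $Act$ of trace-preserving super-operators and a finite set $\mathbf{M}$ of measurements. We call the elements of $Act\cup\mathbf{M}$ \emph{commands} and identify them with $\Sigma$. Each command $a$ defines a super-operator
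$$\E_a(\rho)=\sum_j E_{aj}\rho E_{aj}^\dag,$$
where the $E_{aj}$ are its Kraus operators or its measurement operators. Its dual is $\E_a^*$. For a subspace $U$ we put $\E_a(U)=\sum_jE_{aj}U$, which is the support of $\E_a(P_U)$. The subspace $U$ is \emph{invariant} if $\E_a(U)\subseteq U$ for all $a$.

A scheduler $\s$ maps each history $h$ of commands and outcomes to the next command. Starting from $\rho$, let $p_h$ be the probability of $h$ and $\rho_h$ the state after $h$. The global state at step $n$ is $\rho(n,\s)=\sum_{|h|=n}p_h\rho_h$, and so
\begin{equation}\label{eq:step}
\rho(n+1,\s)=\sum_{|h|=n}p_h\,\E_{\s(h)}(\rho_h).
\end{equation}
An infinite word over $\Sigma$ is a scheduler that ignores outcomes. Its global state after a prefix $w$ is $\E_w(\rho)$.

\subsection{Reachability Probability and Time}

Throughout, the target $B$ is an invariant subspace with $\{0\}\ne B\ne\hs$, and $T=B^\perp$. Invariance means that $P_TE_{aj}=P_TE_{aj}P_T$. Hence the maps $\F_a(Y)=P_T\E_a(Y)P_T$ on operators on $T$ satisfy
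\begin{equation}\label{eq:killed}
P_T\E_w(\rho)P_T=\F_w(P_T\rho P_T).
\end{equation}
These maps are completely positive and do not increase the trace. In particular, the probability of being in $B$ never decreases. Define
$$\Pr\nolimits^{\s}(\rho\vDash\Diamond B)=\lim_{n\to\infty}\tr(P_B\rho(n,\s)),\qquad
\Time^{\s}(\rho)=\sum_{n\ge0}\tr(P_T\rho(n,\s)).$$
The second quantity is the expected number of steps needed to reach $B$. A scheduler is \emph{optimal for $\rho$} if it attains $\sup_{\s}\Pr^{\s}(\rho\vDash\Diamond B)$. The \emph{optimal worst-case time} is
$$\tau=\sup_\rho\,\inf_{\s}\,\Time^{\s}(\rho)\in[1,\infty].$$
The schedulers in this infimum may depend on the model, the initial state and the outcomes.

The \emph{trap} $C$ is the largest invariant subspace contained in $T$. No scheduler reaches $B$ from a state in $C$.

\subsection{Non-Erasing and Subunital Processes}

\begin{defi}
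The pair $(\M,B)$ is called:
\begin{enumerate}
\item \emph{non-erasing} if $\dim\E_a(U)\ge\dim U$ for every command $a$ and every subspace $U\subseteq T$ with $\E_a(U)\subseteq T$;
\item \emph{subunital} if $\F_a(P_T)\le P_T$ for every command $a$.
\end{enumerate}
\end{defi}

Every subunital pair is non-erasing. Indeed, if $U$ and $\E_a(U)$ lie in $T$, then $\E_a(P_U)$ has trace $\dim U$ and is at most $P_T$, so its rank is at least $\dim U$. Both properties are preserved when $B$ is replaced by a larger invariant subspace.

\begin{exam}\label{ex:loop}
A \emph{loop} with bodies $\mathcal{N}_1,\dots,\mathcal{N}_t$ has the actions
$$\E_a(\rho)=P_B\rho P_B+\mathcal{N}_a(P_T\rho P_T).$$
With unitary bodies, this is the concurrent quantum program of \cite[Section 2.8]{YY}.

The loop is subunital if every body is unital. This covers all compositions and mixtures of unitary gates, projective measurements and Pauli noise. The loop is non-erasing if no body lowers the rank of a state. This also allows any body with an invertible Kraus operator, such as amplitude damping with probability less than $1$.
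\end{exam}

\subsection{A Difference between Permutations and Matrices}

\begin{defi}
A word $s\in\Sigma^*$ is \emph{$(t,N)$-traversing} if for all $n\le N$, all $A_1,\dots,A_t\in\GL_n(\CC)$ and all $v\in\CC^n$,
$$\spans\{A_uv: u\text{ is a prefix of }s\}=\spans\{A_wv:w\in\Sigma^*\}.$$
\end{defi}

For permutation matrices and a basis vector $v$, this says that the walk along $s$ visits the whole connected component of $v$. The next example shows why the usual spectral analysis of that case does not extend to matrices.

\begin{exam}
Let $H_1,\dots,H_t$ be Hermitian and $A_a=e^{irH_a}$. For all small $r>0$, the $A_a$ have the same common invariant subspaces as the $H_a$. But $\|A_aFA_a^\dag-F\|=O(r)\|F\|$ for every matrix $F$. So the spectral gap tends to $0$ with $r$, while a traversing word must work for all $r$.
\end{exam}

\section{Statement of Main Results}\label{sec:main}

We state the results here and prove them in the next two sections.

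\subsection{Results for Invertible Matrices}

\begin{prob}
Can traversing words of polynomial length be constructed explicitly?
\end{prob}

\begin{thm}\label{thm:word}
There are an absolute constant $c$ and a deterministic algorithm that, given $t\ge1$ and $N\ge2$, prints a $(t,N)$-traversing word $s_{t,N}$ of length at most $(tN)^c$ using $O(\log tN)$ bits of work space.
\end{thm}

No assumption is made on the entries, the condition numbers or the reducibility of the matrices. We record two algebraic consequences.

\begin{cor}\label{cor:alg}
\begin{enumerate}
\item Let $(A_a)$ and $(A'_a)$ be $t$-tuples in $\GL_d(\CC)$. If $\tr A_u=\tr A'_u$ for every prefix $u$ of $s_{t,2d^2}$, then this holds for all words. If in addition all the matrices are unitary, the two tuples are simultaneously unitarily equivalent.
\item Write $s_{t,N}=a_1\cdots a_L$. Let $Z_a$ be the $0/1$ matrix indexed by $\{0,\dots,L\}$ whose $(i,j)$ entry is $1$ exactly when $i<j$ and $a_j=a$. Then $f(Z_1,\dots,Z_t)\ne0$ for every non-zero noncommutative polynomial $f$ computed by a homogeneous algebraic branching program over $\CC$ with at most $N$ nodes.
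\end{enumerate}
\end{cor}

As noted in the introduction, smaller hitting points than the one in part 2 are already known.

\subsection{Results for Schedulers}

\begin{prob}
Can the optimal periodic schedulers of \cite{YY} be chosen independently of the qMDP, with a period that is still polynomial?
\end{prob}

\begin{thm}\label{thm:sched}
Let $d\ge2$ and $\s=(s_{t,d^2})^\omega$. Let $(\M,B)$ be any non-erasing pair with $t$ commands, dimension at most $d$ and trap $C$.
\begin{enumerate}
\item $\Pr^{\s}(\rho\vDash\Diamond(B\oplus C))=1$ for all $\rho$. In particular, if some scheduler reaches $B$ with probability $1$ from all states, then so does $\s$.
\item If the pair is subunital, then $\s$ is optimal for every $\rho$, and $\Pr^{\s}(\rho\vDash\Diamond B)=1-\tr(P_C\rho)$.
\end{enumerate}
\end{thm}

For $q$ qubits this scheduler uses $O(q+\log t)$ classical bits and no randomness. The theorem gives no rate of convergence. To obtain one, consider the scheduler
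$$\mathfrak{U}_t=s_{t,2}\,s_{t,4}\,s_{t,8}\cdots,$$
which does not depend on the dimension. A $(t,N)$-traversing word has length at least $N-1$, so the first $n$ commands of $\mathfrak{U}_t$ can be printed in space $O(\log tn)$.

\begin{thm}\label{thm:time}
Let $(\M,B)$ be a subunital pair with $t$ commands, dimension $d$ and optimal worst-case time $\tau$. Then $\mathfrak{U}_t$ is optimal for every $\rho$. If $\tau<\infty$, then
$$\Time^{\mathfrak{U}_t}(\rho)=O\big((td\tau)^c\big)\quad\text{for all }\rho,$$
where $c$ is as in Theorem \ref{thm:word} and the implied constant is absolute.
\end{thm}

The last theorem, proved with standard examples from automata theory, shows the limits of these results.

\begin{thm}\label{thm:lower}
Let $t,d\ge2$, and let $s\in\Sigma^+$.
\begin{enumerate}
\item If $s^\omega$ reaches $B$ almost surely from all states in every pair with $t$ actions, dimension $d$ and trap $\{0\}$, then $|s|\ge t^{d-1}$. Moreover, every infinite word takes time at least $t^{d-1}$ from some state of some such pair with $\tau\le d-1$.
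\item If $s^\omega$ reaches $B$ almost surely from all states in every loop with $t$ unitary bodies, dimension at most $d$ and trap $\{0\}$, then $|s|\ge d$.
\end{enumerate}
\end{thm}

\section{Traversal Words}\label{sec:word}

\subsection{The Construction}\label{sec:constr}

\textbf{Expanders}. For every $m$, the Margulis--Gabber--Galil graph on $\mathbb{Z}_m^2$ is given by eight explicit affine permutations, closed under inversion. Its averaging operator has norm at most $5\sqrt2/8$ on functions of mean zero \cite[Theorem 8.2]{HLW}. We take its twelfth power and put $D=8^{12}=2^{36}$. On the set $X$ of bit strings of any given even length, this gives permutations $\pi_1,\dots,\pi_D$ whose averaging operator has norm at most $1/4$ on functions of mean zero. The $\pi_j$ and their inverses are computable in space $O(\log|X|)$. We use the same names $\pi_j$ for all lengths.

Let $(p_x)_{x\in X}$ and $(q_x)_{x\in X}$ be families in a real Hilbert space, and let $z$ be the mean of all $2|X|$ vectors. Then
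\begin{equation}\label{eq:hilbert}
\avg_{x,j}\|p_x-q_{\pi_j(x)}\|^2\ge\frac34\Big(\avg_x\|p_x-z\|^2+\avg_x\|q_x-z\|^2\Big).
\end{equation}
To see this, translate so that $z=0$. The means of the two families are then opposite, so they contribute a non-positive term to $\avg_{x,j}\langle p_x,q_{\pi_j(x)}\rangle$. The mean-zero parts contribute at most $\frac18(\avg\|p_x\|^2+\avg\|q_x\|^2)$.

\textbf{Parameters}. Let $b$ be the least even integer with $2^b\ge t+2$, and let $X_k=\{0,1\}^{b+36k}$. We identify $X_0$ with the alphabet $\{1,\dots,2^b\}\supset\Sigma$, and $X_{k+1}$ with $X_k\times\{1,\dots,D\}$. Put
\begin{gather*}
\gamma_0=\frac1{4|X_0|N^3},\qquad \gamma_k=\min\Big\{\frac1{50},\Big(\frac65\Big)^k\gamma_0\Big\},\qquad K=4\lceil\log_2(1/\gamma_0)\rceil,\\
X=X_K,\qquad \zeta=2^{-18},\qquad R=2^{18}\lceil\log_2(N^2|X|)\rceil .
\end{gather*}
Then $K$ and $R$ are $O(\log tN)$, and
\begin{equation}\label{eq:param}
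\gamma_K=\frac1{50},\qquad (1+\zeta)^R\ge N^2|X|.
\end{equation}

\textbf{First stage}. For $x\in X_k$ define a word $w_k(x)$ of length $2^k$ over $X_0$ by
$$w_0(x)=x,\qquad w_{k+1}(x,j)=w_k(x)\,w_k(\pi_j(x)).$$

\textbf{Second stage}. Let $\Gamma=\{0,1,\dots,D\}$, and consider the following transducer with state set $X$. In state $x$, the letter $0$ outputs $w_K(x)$ and keeps the state. A letter $j\ge1$ outputs nothing and moves to $\pi_j(x)$. For $\sigma\in\Gamma^*$, write $x\cdot\sigma$ for the final state and $\out(x,\sigma)$ for the output. Each map $x\mapsto x\cdot\sigma$ is a permutation of $X$. Define
$$\sigma_0=\epsilon,\qquad \sigma_{i+1}=\sigma_i\,\sigma_i\,0\,\sigma_i\,1\,\sigma_i\cdots D\,\sigma_i .$$
Thus $\sigma_i\,j\,\sigma_i$ is a factor of $\sigma_{i+1}$ for every $j\in\Gamma\cup\{\epsilon\}$.

\textbf{The word}. Let $x_0\in X$ be the all-zero string. The word $s_{t,N}$ is $\out(x_0,\sigma_R)$ with all letters outside $\Sigma$ deleted.

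Its length is at most $2^K(2D+4)^R=(tN)^{O(1)}$. The word $\sigma_R$ can be generated with a constant number of bits for each of its $R$ levels. To print $w_{k+1}(x,j)$, print $w_k(x)$, overwrite $x$ with $\pi_j(x)$, print again, and restore $x$ using $\pi_j^{-1}$. This needs one register holding an element of $X$ and a constant number of bits per level. So the total space is $O(\log tN)$. It remains to prove that the word is traversing.

\subsection{An Invariant Metric on Hermitian Matrices}

By the spectral theorem, every Hermitian $n\times n$ matrix has a unique expansion
\begin{equation}\label{eq:flag}
F=\sum_{i=0}^pc_iP_{V_i},\qquad \CC^n=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_p\ne\{0\},
\end{equation}
with $c_0$ real and $c_1,\dots,c_p>0$. For $g\in\GL_n(\CC)$ put
$$g*F=\sum_ic_iP_{gV_i}.$$
This is a group action, in general not a linear one, and it preserves spectra. Define
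$$\delta(F,G)=\sup_g\|g*F-g*G\|,\qquad [F,G]=\inf_g\tr\big((g*F)(g*G)\big).$$
Then $\delta$ is a metric on which $\GL_n(\CC)$ acts by isometries, and
\begin{equation}\label{eq:delta}
\delta(F,G)^2=\|F\|^2+\|G\|^2-2[F,G].
\end{equation}
This is the usual metric on the cone over the Tits building, but we need no facts about buildings. We also put
$$\nu(F)=\min_{r\in\mathbb{R}}\|F-rI\|=\min_{r\in\mathbb{R}}\delta(F,rI).$$
The function $\nu$ is invariant under the action and $1$-Lipschitz for $\delta$.

\begin{lem}\label{lem:formula}
If $F=\sum_ic_iP_{V_i}$ and $G=\sum_je_jP_{W_j}$ are expanded as in \eqref{eq:flag}, then
$$[F,G]=\sum_{i,j}c_ie_j\dim(V_i\cap W_j).$$
In particular, $\delta(P_V,P_W)^2=\dim V+\dim W-2\dim(V\cap W)$.
\end{lem}

\begin{proof}
For every $g$ we have $\tr(P_{gV_i}P_{gW_j})\ge\dim(V_i\cap W_j)$, with equality if $i=0$ or $j=0$. All other coefficients $c_ie_j$ are positive, so $[F,G]$ is at least the stated sum. Any two flags have a common adapted basis. If $g$ maps such a basis to the standard one, equality holds in every term.
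\end{proof}

For a finite family of Hermitian matrices, let $\Var(F_x)=\avg_x\|F_x\|^2-\|\avg_xF_x\|^2$ be its Euclidean variance. The next lemma says that variance with respect to $\delta$ becomes visible as Euclidean variance after a change of basis. It is an instance of the duality between gradient norms and slopes at infinity; see \cite{KLM} and \cite[Corollary 3.3]{HS}. We include a direct proof.

\begin{lem}\label{lem:balance}
For every finite family $(F_x)$ of Hermitian matrices,
$$\inf_G\avg_x\delta(F_x,G)^2\le\sup_g\Var(g*F_x).$$
\end{lem}

\begin{proof}
Let $\beta=\sup_{\|G\|\le1}\avg_x[F_x,G]$, so that $\beta\ge0$. We have $[F,rG]=r[F,G]$ for $r\ge0$. Multiplying a nearly optimal $G$ by $\beta$ and using \eqref{eq:delta}, we see that the left-hand side is at most $\avg_x\|F_x\|^2-\beta^2$. Put $\mu(g)=\avg_x\,g*F_x$. Since $\|g*F_x\|=\|F_x\|$, it suffices to find, for each $\kappa>\beta$, a matrix $g$ with $\|\mu(g)\|\le\kappa$.

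For a subspace $V$, let $\omega_V$ be the wedge product of an orthonormal basis of $V$. Expand $F_x=\sum_ic_{xi}P_{V_{xi}}$ and define
$$f(g)=\avg_x\sum_ic_{xi}\log\|g\,\omega_{V_{xi}}\|.$$
This function is continuous, $f(I)=0$, and $f(ug)=f(g)$ for unitary $u$. For every Hermitian $Y$ it has the following properties.
\begin{enumerate}
\item[(a)] The derivative of $r\mapsto f(e^{-rY}g)$ at $r=0$ is $-\tr(Y\mu(g))$.
\item[(b)] The function $r\mapsto f(e^{-rY})$ is convex.
\item[(c)] $f(e^{-rY})/r\to-\avg_x[F_x,Y]$ as $r\to\infty$.
\end{enumerate}
Property (a) holds because $\log\|e^{-rY}\omega_V\|$ has derivative $-\tr(YP_V)$ at $0$. For the other two, work in an orthonormal eigenbasis of $Y$ with eigenvalues $y_1\le\dots\le y_n$. If $\omega_S$ are the coordinates of $\omega_V$, then
$$\|e^{-rY}\omega_V\|^2=\sum_{|S|=\dim V}|\omega_S|^2\exp\Big(-2r\sum_{i\in S}y_i\Big).$$
The logarithm of this expression is convex in $r$. It is linear when $V=\CC^n$, so the sign of $c_{x0}$ does not matter, and (b) follows.

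Next choose a basis of $V$ whose first non-zero coordinates lie at distinct positions. The set $S_0$ of these positions minimises $\sum_{i\in S}y_i$ subject to $\omega_S\ne0$. Also, the intersection of $V$ with the span of the last $k$ eigenvectors has dimension $|\{i\in S_0:i>n-k\}|$. Lemma \ref{lem:formula} therefore gives $\sum_{i\in S_0}y_i=[P_V,Y]$, and (c) follows.

Fix $\kappa'$ with $\beta<\kappa'<\kappa$. By (c), each $Y$ of norm $1$ has an $r_Y>0$ with $f(e^{-r_YY})>-\kappa'r_Y$. By continuity this inequality holds on a neighbourhood of $Y$, and by (b) it persists for all larger $r$. By compactness there is $r_0$ such that
$$f(e^{-rY})\ge-\kappa'r\quad\text{whenever }\|Y\|=1\text{ and }r\ge r_0.$$

Let $L(g)=\frac12\|\log(g^\dag g)\|$. Its sublevel sets are compact. It satisfies $L(hg)\le L(h)+L(g)$, by the triangle inequality for the congruence-invariant Riemannian metric on positive definite matrices \cite[Chapter 6]{Bha}. By the polar decomposition, $f(g)\ge-\kappa'L(g)$ whenever $L(g)\ge r_0$. Hence $f+\kappa L$ attains its minimum at some $g$. For this $g$ and all $r>0$,
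$$f(e^{-rY}g)-f(g)\ge\kappa\big(L(g)-L(e^{-rY}g)\big)\ge-\kappa r\|Y\|.$$
Taking $Y=\mu(g)$ and using (a), we obtain $\|\mu(g)\|\le\kappa$.
\end{proof}

We can now transfer \eqref{eq:hilbert} to the metric $\delta$.

\begin{lem}\label{lem:poincare}
For all families $(F_x)$ and $(G_x)$ of Hermitian matrices indexed by $X_k$,
$$\avg_{x,j}\delta(F_x,G_{\pi_j(x)})^2\ge\frac34\inf_H\Big(\avg_x\delta(F_x,H)^2+\avg_x\delta(G_x,H)^2\Big).$$
\end{lem}

\begin{proof}
For each $g$, the left-hand side is at least $\avg_{x,j}\|g*F_x-g*G_{\pi_j(x)}\|^2$. By \eqref{eq:hilbert}, this is at least $3/2$ times the variance of the family consisting of all $g*F_x$ and all $g*G_x$. Take the supremum over $g$ and apply Lemma \ref{lem:balance}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:word}}

We first treat the irreducible case. In the next two lemmas, $2\le n\le N$, and $(A_a)_{a\in X_0}$ is a family in $\GL_n(\CC)$. We assume that it contains the identity and has no common invariant subspace other than $\{0\}$ and $\CC^n$.

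\begin{lem}\label{lem:gap}
For all $k$ and all Hermitian $F$ and $G$,
$$\avg_{x\in X_k}\delta(A_{w_k(x)}*F,\,G)^2\ge\gamma_k\,\nu(F)^2.$$
\end{lem}

\begin{proof}
We use induction on $k$. For $k=0$ we may assume that $F$ is not scalar. Expand it as in \eqref{eq:flag}, and let $c_m$ be the largest of $c_1,\dots,c_p$. Then $\nu(F)^2\le\|F-c_0I\|^2\le n^3c_m^2$. Some letter $a$ satisfies $A_aV_m\ne V_m$. By Lemma \ref{lem:formula},
$$\delta(A_a*F,F)^2=2\sum_{i,j\ge1}c_ic_j\Big(\min\{\dim V_i,\dim V_j\}-\dim(A_aV_i\cap V_j)\Big)\ge2c_m^2 .$$
The triangle inequality gives $\delta(A_a*F,G)^2+\delta(F,G)^2\ge c_m^2$. Since the identity belongs to the family, the average is at least $c_m^2/|X_0|\ge\gamma_0\nu(F)^2$.

Now assume the claim for $k$, and abbreviate $A_{w_k(x)}$ to $M_x$. By invariance of $\delta$, the average at level $k+1$ equals
$$\avg_{x,j}\delta\big(M_x*F,\;M_{\pi_j(x)}^{-1}*G\big)^2.$$
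Put $e(H)=\avg_x\delta(M_x*F,H)^2$. By Lemma \ref{lem:poincare} and the induction hypothesis, this average is at least
$$\frac34\inf_H\Big(e(H)+\avg_x\delta(M_x*H,G)^2\Big)\ge\frac34\inf_H\big(e(H)+\gamma_k\nu(H)^2\big).$$
We claim that the last bracket is always at least $\frac{41}{25}\gamma_k\nu(F)^2$. This is clear if $e(H)\ge2\gamma_k\nu(F)^2$. Otherwise, since $\nu$ is invariant and $1$-Lipschitz and $\gamma_k\le1/50$,
$$\nu(H)\ge\nu(F)-\sqrt{e(H)}\ge\tfrac45\nu(F).$$
Together with $e(H)\ge\gamma_k\nu(F)^2$, this proves the claim. Finally, $\frac34\cdot\frac{41}{25}\gamma_k\ge\frac65\gamma_k\ge\gamma_{k+1}$.
\end{proof}

\begin{lem}\label{lem:exit}
Let $V\subset\CC^n$ be a hyperplane and $v\ne0$. Then $A_uv\notin V$ for some prefix $u$ of $\out(x_0,\sigma_R)$.
\end{lem}

\begin{proof}
We work with families $F=(F(x))_{x\in X}$ of Hermitian matrices, with the metric
$$\delta(F,G)=\Big(\avg_x\delta(F(x),G(x))^2\Big)^{1/2}.$$
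Subspaces are identified with their projections, and single matrices with constant families. A word $\sigma\in\Gamma^*$ acts on the right by
$$(F\cdot\sigma)(x\cdot\sigma)=A_{\out(x,\sigma)}*F(x).$$
This action is isometric. It also preserves the average dimension of a family of subspaces. Define
$$U_i(x)=\{y\in\CC^n:A_uy\in V\text{ for every prefix }u\text{ of }\out(x,\sigma_i)\},\qquad m_i=\avg_x\dim U_i(x).$$
Thus $m_i\le m_0=n-1$. We shall show that $m_R=0$.

Fix $i$, and put $U=U_i$, $U'=U\cdot\sigma_i$ and $\Delta=m_i-m_{i+1}$. For $j\in\Gamma\cup\{\epsilon\}$, write $\sigma_{i+1}=\alpha\,\sigma_i\,j\,\sigma_i\,\alpha'$. A vector that stays in $V$ throughout $\sigma_{i+1}$ does so during both displayed copies of $\sigma_i$. Therefore the family $U_{i+1}\cdot(\alpha\sigma_ij)$ is contained pointwise in both $U'\cdot j$ and $U$. By Lemma \ref{lem:formula},
$$\delta(U'\cdot j,U)^2\le2\Delta\qquad(j\in\Gamma\cup\{\epsilon\}).$$
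Take any $\eta>\sqrt{8\Delta}$. For every $j\in\Gamma$ we get
$$\delta(U\cdot j,U)\le\delta(U\cdot j,U'\cdot j)+\delta(U'\cdot j,U)<\eta.$$

For the letters $j\ge1$ this gives $\avg_{x,j}\delta(U(x),U(\pi_j(x)))^2<\eta^2$. By Lemma \ref{lem:poincare} there is a single matrix $H$ with $\delta(U,H)\le\eta$. For the letter $0$ it follows that
$$\delta(H\cdot0,H)\le\delta(H\cdot0,U\cdot0)+\delta(U\cdot0,U)+\delta(U,H)\le3\eta.$$
Lemma \ref{lem:gap} at level $K$ now gives $\nu(H)\le3\sqrt{50}\,\eta\le22\eta$. Hence $\delta(U,rI)\le23\eta$ for some real $r$. On the other hand,
$$\delta(U,rI)^2=m_i-2rm_i+r^2n\ge m_i(1-m_i/n).$$
Letting $\eta$ decrease to $\sqrt{8\Delta}$ and using $8\cdot23^2<1/\zeta$, we conclude that
$$\Delta\ge\zeta\,m_i(1-m_i/n).$$

With $p=m_i/n$, this implies
$$\frac{m_{i+1}}{n-m_{i+1}}\le\frac{1-\zeta(1-p)}{1+\zeta p}\cdot\frac{m_i}{n-m_i}\le\frac1{1+\zeta}\cdot\frac{m_i}{n-m_i}.$$
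By \eqref{eq:param}, $m_R\le n(n-1)(1+\zeta)^{-R}<1/|X|$. But $m_R$ is an average of $|X|$ non-negative integers. So $U_R(x)=\{0\}$ for every $x$.
\end{proof}

The general case reduces to the irreducible one, by giving one of the deleted letters an action that the walk cannot detect.

\begin{proof}[Proof of Theorem \ref{thm:word}]
The bounds on length and space were proved in Subsection \ref{sec:constr}. Suppose that $s=s_{t,N}$ fails for $A_1,\dots,A_t$ and $v$. Let $W=\spans\{A_wv:w\in\Sigma^*\}$. There is a non-zero linear functional $\ell$ on $W$ with $\ell(A_uv)=0$ for every prefix $u$ of $s$. In particular $\ell(v)=0$.

The subspace $W_0=\{y\in W:\ell(A_wy)=0\text{ for all }w\}$ is invariant and does not contain $v$. We pass to $W/W_0$, on which the $A_a$ are still invertible. In this space, $v$ is non-zero and generates everything, and the hyperplane $V=\ker\ell$ contains no non-zero invariant subspace. The dimension is at least $2$, since $v\in V$.

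Extend the family to the alphabet $X_0$ by
$$A_{t+1}y=y+\ell(y)v,\qquad A_a=I\quad(a\ge t+2).$$
The map $A_{t+1}$ is invertible because $\ell(v)=0$. A non-zero subspace invariant under the extended family contains some $y$ with $\ell(y)\ne0$. It then contains $A_{t+1}y-y=\ell(y)v$, and so it is the whole space. Thus Lemma \ref{lem:exit} applies, and $v$ leaves $V$ along $\out(x_0,\sigma_R)$.

However, all letters outside $\Sigma$ fix $V$ pointwise. By induction on the prefix, the vectors visited along $\out(x_0,\sigma_R)$ are exactly those visited along $s$. These all lie in $V$, which is a contradiction.
\end{proof}

\subsection{Proof of Corollary \ref{cor:alg}}

1. Let $(A_a,A'_a)$ act by left multiplication on pairs of $d\times d$ matrices, and take $v=(I,I)$. The functional $(Y,Y')\mapsto\tr Y-\tr Y'$ vanishes on the images of $v$ under all prefixes, hence under all words. In the unitary case, the closure of the monoid generated by the pairs $(A_a,A'_a)$ is a compact group. Its two coordinate representations have the same character, so they are unitarily equivalent.

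2. Let $M_a$ be the matrix of coefficients of the $a$-th variable on the edges of the program. Let $v$ be the source vector and $\ell$ the sink coordinate, so that $\ell(M_wv)$ is the coefficient of the monomial $w$ in $f$. The $M_a$ are nilpotent. Hence the matrices $A_a=I+M_a$ are invertible, and they generate the same unital algebra. Since $f\ne0$, some prefix $u$ satisfies $\ell(A_uv)\ne0$. Expanding $A_u$ as a sum over the subsequences of $u$ gives $\ell(A_uv)=\sum_{j\le|u|}f(Z_1,\dots,Z_t)_{0j}$. \qed

\section{Universal Schedulers}\label{sec:sched}

\subsection{Proof of Theorem \ref{thm:sched}}

The Kraus operators of a non-erasing command need not have an invertible linear combination. We obtain invertible matrices from the following known result. It combines the characterisation of full noncommutative rank \cite[Theorem 1.4]{GGOW} with the bound of Derksen and Makam \cite[Theorem 1.8]{DM}.

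\begin{lem}\label{lem:DM}
Let $\K$ be a linear space of complex $n\times n$ matrices such that $\dim\sum_{E\in\K}EU\ge\dim U$ for every subspace $U\subseteq\CC^n$. Then $\K\otimes\Mat_d(\CC)$ contains an invertible matrix for every $d\ge n$.
\end{lem}

\begin{lem}\label{lem:leak}
Let $(\M,B)$ be non-erasing, with dimension at most $d$ and trap $\{0\}$. If $s$ is $(t,d^2)$-traversing, then $\tr(P_B\E_s(|\psi\rangle\langle\psi|))>0$ for every unit vector $\psi\in T$.
\end{lem}

\begin{proof}
Suppose that this fails for $\psi$, and let $S_u$ be the support of $\E_u(|\psi\rangle\langle\psi|)$. The probability of being in $B$ never decreases, so $S_u\subseteq T$ for every prefix $u$ of $s$.

Let $T_a=\{y\in T:E_{aj}y\in T\text{ for all }j\}$. Let $\K_a$ be the span of the $E_{aj}$ and of all operators on $\hs$ that vanish on $T_a$. If $U\not\subseteq T_a$, then $\K_aU=\hs$. If $U\subseteq T_a$, then $\K_aU=\E_a(U)$, which has dimension at least $\dim U$ because the pair is non-erasing. By Lemma \ref{lem:DM}, the determinant does not vanish identically on $\K_a\otimes\Mat_d(\CC)$.

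Since the trap is $\{0\}$, the smallest invariant subspace containing $\psi$ is not contained in $T$. That subspace is spanned by products of at most $d-1$ Kraus operators applied to $\psi$. So
$$P_BE_{a_rj_r}\cdots E_{a_1j_1}\psi\ne0$$
for some $r\le d-1$ and some choice of indices. Put $w=a_1\cdots a_r$ and $v=\psi\otimes|0\rangle$, where $|0\rangle,\dots,|d-1\rangle$ is the standard basis of $\CC^d$. Consider the polynomial map
$$(A_1,\dots,A_t)\mapsto(P_B\otimes I)A_wv\qquad\text{on }\prod_a\K_a\otimes\Mat_d(\CC).$$
It is non-zero at the point $A_a=\sum_{i:\,a_i=a}E_{a_ij_i}\otimes|i\rangle\langle i-1|$. Finitely many non-zero polynomials have a common non-root. We can therefore choose \emph{invertible} $A_a\in\K_a\otimes\Mat_d(\CC)$ with $A_wv\notin T\otimes\CC^d$.

If $ua$ is a prefix of $s$, then $S_u\subseteq T_a$, and hence $\K_aS_u=S_{ua}$. By induction,
$$A_uv\in S_u\otimes\CC^d\subseteq T\otimes\CC^d$$
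for every prefix $u$ of $s$. So $A_wv$ is not in the span of these vectors, although $s$ is $(t,d^2)$-traversing. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sched}]
1. If $B\oplus C=\hs$, there is nothing to prove. Otherwise replace $B$ by $B\oplus C$. The new pair is non-erasing and has trap $\{0\}$. Let $s=s_{t,d^2}$. By Lemma \ref{lem:leak} and compactness, there is $\lambda<1$ with $\tr\F_s(Y)\le\lambda\tr Y$ for all positive $Y$ on $T$. By \eqref{eq:killed}, the probability of being outside the target after $k$ periods is at most $\lambda^k$. This proves the first assertion. If some scheduler reaches the original target almost surely from all states, then $C=\{0\}$, and the second assertion follows.

2. Since $C$ is invariant, $\E_a^*(P_C)\ge P_C$. Since $C\subseteq T$, equation \eqref{eq:killed} and subunitality give
$$\tr\E_a^*(P_C)=\tr(P_C\E_a(I))=\tr(P_C\F_a(P_T))\le\tr P_C .$$
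Hence $\E_a^*(P_C)=P_C$ for all $a$. By \eqref{eq:step}, the probability of being in $C$ equals $\tr(P_C\rho)$ at every step, under every scheduler. So no scheduler reaches $B$ with probability greater than $1-\tr(P_C\rho)$. By part 1, $\s$ attains this value.
\end{proof}

\subsection{Proof of Theorem \ref{thm:time}}

Here the time $\tau$ supplies an ordinary spectral gap. The two stages can then be analysed in Hilbert--Schmidt space, along the lines of \cite{RV,HW}.

We regard the $\F_a$ as linear maps on the real Hilbert space of Hermitian operators on $T$. Letters outside $\Sigma$ act as the identity. For a subunital pair, the Kadison--Schwarz inequality gives $\F_a(Y)^2\le\F_a(Y^2)$. Taking traces shows that each $\F_a$ is a contraction.

\begin{lem}\label{lem:theta}
Let $(\M,B)$ be subunital of dimension $d$, and let $N\ge d\tau$. Then the operator norm $\theta_k$ of $\avg_{x\in X_k}\F_{w_k(x)}$ satisfies $\theta_k\le1-\gamma_k$ for all $k$.
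\end{lem}

\begin{proof}
Let $Y$ and $Z$ be Hermitian operators on $T$ of norm $1$, and put $\eta=\max_a\|\F_a^*(Y)-Y\|$. Some eigenvector of $Y$ gives a state $\rho$ with $|\tr(Y\rho)|\ge1/\sqrt d$. Take any scheduler $\s$ with $\Time^{\s}(\rho)<\infty$, and let $y_n=\tr(Y\rho(n,\s))$. Then $y_n\to0$. Since $\E_a^*(Y)=\F_a^*(Y)$, equation \eqref{eq:step} gives
$$|y_{n+1}-y_n|\le\eta\tr(P_T\rho(n,\s)).$$
Summing over $n$ and taking the infimum over $\s$, we get $1/\sqrt d\le\eta\tau$. Using a letter that attains $\eta$ and a letter that acts as the identity,
$$2-2\avg_{a\in X_0}\langle\F_a^*(Y),Z\rangle\ge\avg_{a\in X_0}\|\F_a^*(Y)-Z\|^2\ge\frac{\eta^2}{2|X_0|}\ge\frac1{2|X_0|d\tau^2}\ge2\gamma_0 .$$
Thus $\theta_0\le1-\gamma_0$.

The averaging operator of the $\pi_j$ has the form $\frac34J+\frac14J'$, where $J$ is the projection onto constant functions and $J'$ is a contraction. Therefore
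$$\avg_{x,j}\big\langle\F_{w_k(x)}(Y),\,\F^*_{w_k(\pi_j(x))}(Z)\big\rangle\le\tfrac34\theta_k^2+\tfrac14 .$$
By induction, $1-\theta_{k+1}\ge\frac34(2\gamma_k-\gamma_k^2)\ge\gamma_{k+1}$.
\end{proof}

\begin{lem}\label{lem:rate}
Under the same assumptions, $\tr\F_s(P_T)\le1/N$ for $s=s_{t,N}$.
\end{lem}

\begin{proof}
Consider families of Hermitian operators on $T$ indexed by $X$, with inner product $\langle Y,Z\rangle=\avg_x\tr(Y(x)Z(x))$. Let $\one$ be the constant family $P_T$. A word $\sigma\in\Gamma^*$ acts by
$$(Y\cdot\sigma)(x\cdot\sigma)=\F_{\out(x,\sigma)}(Y(x)).$$
This is a positive linear contraction. It satisfies $\one\cdot\sigma\le\one$, and it does not increase $\langle\one,Y\rangle$ when $Y\ge0$. Put $m_i=\langle\one,\one\cdot\sigma_i\rangle$, so that $m_0=\dim T\le N$.

Fix $i$, and let $\Delta=m_i-m_{i+1}$, $Y=\one\cdot\sigma_i$ and $Z(x)=\F^*_{\out(x,\sigma_i)}(P_T)$. Both $Y$ and $Z$ lie between $0$ and $\one$ and have average trace $m_i$. Hence $\|Y\|^2\le m_i$ and $\|Z\|^2\le m_i$. Deleting a prefix or a suffix of $\sigma$ cannot decrease $\langle\one,\one\cdot\sigma\rangle$. So for every $j\in\Gamma\cup\{\epsilon\}$,
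$$m_{i+1}\le\langle\one,\one\cdot(\sigma_ij\sigma_i)\rangle=\langle Z,Y\cdot j\rangle,\qquad\text{and therefore}\qquad\|Y\cdot j-Z\|^2\le2\Delta.$$

Put $\eta=\sqrt{8\Delta}$. Then $\|Y\cdot j-Y\|\le\eta$ for all $j\in\Gamma$. By \eqref{eq:hilbert}, the mean $H$ of $Y$ satisfies $\|Y-H\|\le\eta$, and so $\|H\cdot0-H\|\le3\eta$. Averaging over $x$ and applying Lemma \ref{lem:theta} at level $K$ gives $\|H\|/50\le3\eta$. Thus $\|Y\|$ and $\|Z\|$ are at most $152\eta$, and
$$m_{i+1}\le\langle Z,Y\rangle\le8\cdot152^2\,\Delta\le\Delta/\zeta .$$
This means that $m_{i+1}\le m_i/(1+\zeta)$. By \eqref{eq:param}, $\tr\F_s(P_T)\le|X|\,m_R\le1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Suppose first that $\tau<\infty$, and let $k_0=\lceil\log_2(d\tau)\rceil\ge1$. Every state on $T$ is at most $P_T$. So by Lemma \ref{lem:rate}, each block $s_{t,2^k}$ with $k\ge k_0$ multiplies the probability of being in $T$ by at most $2^{-k}$. When block $k_0+h$ begins, this probability is at most $2^{-h^2/2}$. Therefore
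$$\Time^{\mathfrak{U}_t}(\rho)\le\sum_{k\le k_0}(t2^k)^c+\sum_{h\ge1}(t2^{k_0+h})^c\,2^{-h^2/2}=O\big((td\tau)^c\big).$$

For optimality, consider the target $B\oplus C$. Unless it is all of $\hs$, it gives a subunital pair whose optimal worst-case time is finite, by the geometric decay in the proof of Theorem \ref{thm:sched}.1. In either case $\mathfrak{U}_t$ reaches $B\oplus C$ almost surely. The proof of Theorem \ref{thm:sched}.2 then shows that $\mathfrak{U}_t$ is optimal for every $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

1. For $p\in\Sigma^{d-1}$, take the deterministic string-matching automaton for $p$, with states $0,\dots,d-1$ and transitions $i\mapsto i\cdot a$. From state $0$, it enters the absorbing state $d-1$ exactly when $p$ has occurred as a factor. Give action $a$ the Kraus operators $|i\cdot a\rangle\langle i|$, and let $B=\spans\{|d-1\rangle\}$. The word $p$ takes every state into $B$, so the trap is $\{0\}$ and $\tau\le d-1$.

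Thus $s^\omega$ must contain all $t^{d-1}$ words $p$ as factors. It has at most $|s|$ distinct factors of a given length, so $|s|\ge t^{d-1}$. Similarly, the first $t^{d-1}-1$ letters of any infinite word miss some $p$, which gives the bound on time.

2. Suppose that $s=a_1\cdots a_m$ with $m<d$. On the set $\mathbb{Z}_m\cup\{\star\}$, let the letter $a_{i+1}$ send $i$ to $i+1$ for $0\le i<m$. Let some letter other than $a_1$ send $0$ to $\star$. Each letter now defines a partial injection, which we extend to a permutation. Use these permutations as the bodies of a loop with $B=\spans\{|\star\rangle\}$.

Every point is carried to $\star$ by some word, so $T$ contains no non-zero invariant subspace. But from $|0\rangle$, the scheduler $s^\omega$ runs around the cycle for ever and never reaches $B$. \qed

\section{Conclusions}\label{sec:concl}

We have shown that one explicit word of polynomial length traverses all tuples of invertible complex matrices of a given size. As a result, the optimal periodic schedulers of \cite{YY} need no knowledge of the model. This holds for almost-sure reachability from all states in non-erasing qMDPs, and for optimal reachability from each state in subunital ones.

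Several questions remain. Our exponent $c$ is far from the linear lower bound, and a construction of practical length would need a different analysis. Lemma \ref{lem:balance} uses Hermitian inner products, so the proof says nothing about fields of positive characteristic. Finally, we have assumed that every command is always available, and it would be useful to treat the restrictions on successive commands that the model of \cite{YY} allows.

\begin{thebibliography}{99}\small

\bibitem{AKLLR} R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lov\'asz and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. In \emph{FOCS}, 1979.

\bibitem{BLMSSS} S. Bhardwaj, F. Lakhani, P. Mukhopadhyay, R. Saptharishi, P. Shastri and A. K. Sinhababu. Hitting sets from derivations: Waring rank and noncommutative ABPs. arXiv:2609.34436, 2026.

\bibitem{Bha} R. Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

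\bibitem{DM} H. Derksen and V. Makam. Polynomial degree bounds for matrix semi-invariants. \emph{Advances in Mathematics} 310, 2017. arXiv:1512.03393.

\bibitem{FS} M. A. Forbes and A. Shpilka. Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs. In \emph{FOCS}, 2013.

\bibitem{GGOW} A. Garg, L. Gurvits, R. Oliveira and A. Wigderson. Operator scaling: theory and applications. \emph{Foundations of Computational Mathematics} 20, 2020.

\bibitem{HS} H. Hirai and K. Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. In \emph{FOCS}, 2024. Full version arXiv:2404.09746.

\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS} 43, 2006.

\bibitem{HW} S. Hoory and A. Wigderson. Universal traversal sequences for expander graphs. \emph{Information Processing Letters} 46, 1993.

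\bibitem{IN} H. Izeki and S. Nayatani. Combinatorial harmonic maps and discrete-group actions on Hadamard spaces. \emph{Geometriae Dedicata} 114, 2005.

\bibitem{KLM} M. Kapovich, B. Leeb and J. Millson. Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. \emph{Journal of Differential Geometry} 81, 2009.

\bibitem{LQWWZ} Y. Li, Y. Qiao, A. Wigderson, Y. Wigderson and C. Zhang. On linear-algebraic notions of expansion. arXiv:2212.13154.

\bibitem{LYY} Y. Li, N. Yu and M. Ying. Termination of nondeterministic quantum programs. \emph{Acta Informatica} 51, 2014.

\bibitem{Lu1} Z. Lu. Explicit matrix hitting points for noncommutative algebraic branching programs. arXiv:2610.37677, 2026.

\bibitem{Lu2} Z. Lu. Uniform adjacency-degree probes from differential rigidity. arXiv:2610.18901, 2026.

\bibitem{LZ} A. Lubotzky and E. Zelmanov. Dimension expanders. \emph{Journal of Algebra} 319, 2008.

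\bibitem{MG} P. Mason and A. Girard. Controllable sequences of minimal length for discrete-time switched linear control systems. arXiv:2507.04731, 2025.

\bibitem{MN} M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. \emph{Publications Math\'ematiques de l'IH\'ES} 119, 2014.

\bibitem{OAI} OpenAI. One rational matrix hitting point for noncommutative formulas. Preprint, github.com/openai/math, 2026.

\bibitem{Rei} O. Reingold. Undirected connectivity in log-space. \emph{Journal of the ACM} 55(4), 2008.

\bibitem{RTV} O. Reingold, L. Trevisan and S. Vadhan. Pseudorandom walks on regular digraphs and the RL vs.\ L problem. In \emph{STOC}, 2006.

\bibitem{RV} E. Rozenman and S. Vadhan. Derandomized squaring of graphs. In \emph{RANDOM}, 2005.

\bibitem{Xu} M. Xu, J. Fu, H. Jiang, Y. Deng and Z.-B. Li. Termination and universal termination problems for nondeterministic quantum programs. \emph{ACM Transactions on Software Engineering and Methodology} 33(8), 2024.

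\bibitem{YY} S. Ying and M. Ying. Reachability analysis of quantum Markov decision processes. arXiv:1406.6146, 2014.

\end{thebibliography}

\end{document}
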